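# Eigenvalues of Markov Chains under a Rank Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a Markov chain of rank $r$ has the eigenvalues of a chain with $r$ states. For every $r\ge4$ and every frequency, we determine up to universal constants the slowest damping that rank $r$ permits. It has the same order as in Karpelevič's theorem for $r$ states. Outside a set of frequencies of vanishing measure, the two answers differ by less than any inverse power of $r$. They are nevertheless different for every $r\ge3$, and for large $r$ a single eigenvalue can require more than $1.005r$ states. Reproducing the entire nonzero spectrum takes order $r^2$ states in the worst case, which matches an upper bound of Johnson, Laffey and Loewy.

## 1. Introduction

Large stochastic systems are often summarized by a few dynamical modes. For a Markov chain, these modes correspond to the eigenvalues of the transition matrix. The argument of an eigenvalue is a frequency of oscillation, and its distance to the unit circle is a damping rate. A reduced model should retain both.

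Li et al. (2018) estimate a transition matrix by maximizing the likelihood over stochastic matrices of rank at most $r$. They motivate this constraint by chains with $r$ latent states and interpret the output as a compression of the state space. A model with $r$ latent states has the nonzero eigenvalues of an $r$-state chain. The rank constraint admits many more matrices, because its factors may have negative entries. This raises a question: *which modes can a chain of rank $r$ have, and how many states does it take to reproduce them?*

For a single mode, we show that rank behaves almost like the number of states. We give a formula for the least possible damping at each frequency, accurate up to universal constants (Theorem 1). At most frequencies, the rank-$r$ and $r$-state answers agree up to an error exponentially small in a power of $r$ (Theorem 2). At some exceptional frequencies, they differ by a fixed factor (Theorem 3). None of these results assumes reversibility, mixing, or bounds on the entries or on the size of the matrix.

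For all modes together, the analogy fails. We construct chains on $p$ states with rank $O(\sqrt p)$ whose nonzero spectrum is shared by no smaller chain (Theorem 4).

## 2. Related literature

Low-rank chains have been estimated by spectral methods (Zhang & Wang, 2018) and by likelihood methods (Li et al., 2018; Zhu et al., 2019). Duan et al. (2018) fit latent-state models directly. These works address estimation and computation, and do not describe the eigenvalues of the feasible matrices.

Kolmogorov asked for the eigenvalues of stochastic matrices of a given *order*. Dmitriev & Dynkin (1946) introduced the invariant-polygon method, and Karpelevič (1951) solved the problem. Ito (1997) and Kirkland et al. (2020) made the solution explicit, and Johnson & Paparella (2017) gave matrices realizing its boundary. Recent work treats structured subclasses (Verbeken & Ginis, 2026) and other extremal problems for stochastic matrices of bounded rank (Lavi, 2026).

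The closest result for a given *rank* is due to Johnson et al. (1996). They showed that the nonzero spectrum of a nonnegative matrix of rank $r$ can be realized in order at most $r^2$. At a typical frequency, this gives a damping lower bound of order $r^{-6}$. We obtain the correct order $r^{-3}$ and its leading constant.

Our lower bound for the entire spectrum uses the trace inequality of Loewy & London (1978) and Johnson (1981), together with fooling-set matrices from communication complexity. Friesen et al. (2015) constructed such matrices of size quadratic in the rank, with entries of both signs. Shigeta & Amano (2015) constructed $0/1$ matrices of size $r^{2-o(1)}$, which would give Theorem 4 with that weaker bound. Our matrices are nonnegative and have size of order $r^2$.

Several tools are borrowed. The martingale argument is in the spirit of Aldous & Shepp (1987). Constructing a nested polygon by meeting all caps is a standard device (cf. Aggarwal et al., 1989). The tiling below comes from the three-distance theorem (Sós, 1958). The $4\times4$ block used for Theorem 3 is the classical matrix of rank three and nonnegative rank four (see Cohen & Rothblum, 1993).

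## 3. Low-rank chains, latent states and eigenvalue regions

Let $\Lambda_r$ be the set of eigenvalues of stochastic matrices of any size and rank at most $r$. Let $\Theta_n$ be the set of eigenvalues of $n\times n$ stochastic matrices. Both sets are symmetric under conjugation and increase with the index, and $\Theta_r\subseteq\Lambda_r$.

A model with $n$ latent states has the form $\mathbf U\tilde{\mathbf P}\mathbf V^\top$ with three stochastic factors, where $\tilde{\mathbf P}$ is $n\times n$. Its nonzero spectrum is that of the $n$-state chain $\tilde{\mathbf P}\mathbf V^\top\mathbf U$. Our lower bounds on states therefore also apply to latent states.

Write $e(\theta)=e^{2\pi i\theta}$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. For $r\ge2$, define the least damping at frequency $\theta\in[0,1]$ in the two classes by
$$
g_r(\theta)=1-\sup\{\rho\ge0:\rho e(\theta)\in\Lambda_r\},\qquad
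g_r^*(\theta)=1-\sup\{\rho\ge0:\rho e(\theta)\in\Theta_r\}.
$$

If $\theta$ is a fraction with denominator at most $r$, both quantities vanish, and we set $\Gamma_r(\theta)=0$. Otherwise, let $a/q<\theta<b/s$ be its Farey neighbors of order $r$. These are the nearest reduced fractions on either side with denominators at most $r$. They satisfy $bq-as=1$ and $q+s>r$. Put
$$
\alpha=q\theta-a,\qquad \beta=b-s\theta,\qquad \Gamma_r(\theta)=\frac{\alpha\beta}{r}.
$$
Since $s\alpha+q\beta=1$ and $qs\ge r$, we have $\Gamma_r(\theta)\le1/(4r^2)$.

The points $t\theta$, $0\le t<q+s$, cut the circle $\mathbb R/\mathbb Z$ into the arcs
$$
[0,\alpha]+t\theta\quad(0\le t<s),\qquad [-\beta,0]+t\theta\quad(0\le t<q). \tag{1}
$$
Indeed, $t\mapsto t+q \bmod (q+s)$ is a single cycle. It lays these arcs end to end, and their total length is one.

We use three known facts.

* **(F1)** If $Z\ne\{0\}$ is a nonempty set of at most $n$ complex numbers and $\lambda Z\subseteq\operatorname{conv}Z$, then $\lambda\in\Theta_n$. The convex coefficients form the required matrix.
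* **(F2)** For $n\ge3$, every $\lambda\in\Theta_n$ satisfies $\operatorname{Re}\lambda+\tan(\pi/n)|\operatorname{Im}\lambda|\le1$ (Dmitriev & Dynkin, 1946).
* **(F3)** For $n\ge4$ and irrational $\theta$, the value $g_n^*(\theta)$ depends on $n$ only through the Farey neighbors of order $n$ and the integer $\lfloor n/\min(q,s)\rfloor$ (Karpelevič, 1951; Kirkland et al., 2020, Theorem 1.2).

The next proposition records what Carathéodory's theorem gives. Its second part is the stochastic form of the bound of Johnson et al. (1996). The proof is in Section A.

**Proposition 1.** *We have $\Lambda_r\subseteq\Theta_{3r}$. The nonzero spectrum of a chain of rank at most $r$, counted with multiplicity, is that of a chain with at most $r^2$ states.*

We also need the following known inequality (see, e.g., Riazanov & Vyalyi, 2017, Theorem 4.3).

**Lemma 1.** *Let $\mathbf P$ be stochastic with rank at most $r$. For any states $x_1,\dots,x_m$ and disjoint sets of states $A_1,\dots,A_m$,*
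$$\sum_{i=1}^m P(x_i,A_i)\le r.$$

*Proof.* The matrix $(P(x_i,A_j))_{ij}$ is substochastic and has rank at most $r$. Its trace is a sum of at most $r$ eigenvalues of modulus at most one. □

## 4. Optimal damping bounds for a single eigenvalue

Our first result holds at every frequency.

**Theorem 1** (Uniform Damping Bound). *For all $r\ge4$ and $\theta\in[0,1]$,*
$$
\frac{\Gamma_r(\theta)}{1000}\le g_r(\theta)\le g_r^*(\theta)\le160\,\Gamma_r(\theta).
$$

Section B contains the proof. The constants have not been optimized.

**Remark 1.** For $0<\theta\le1/(2r)$, we have $\Gamma_r(\theta)=\theta(1-r\theta)/r\ge\theta/(2r)$. Such a mode completes at most $O(r)$ cycles within its relaxation time $1/(1-|\lambda|)$. This limit applies to the rank-constrained likelihood estimator for every data set and every number of observed states.

**Remark 2.** Proposition 1 does not imply Theorem 1, since $g_{3r}^*$ vanishes at all fractions with denominator up to $3r$. Counting nonzero eigenvalues does not suffice either. For any $0<|\lambda|<1$, the list $(1,|\lambda|,\lambda,\bar\lambda)$ has positive power sums. It is therefore the nonzero spectrum of some chain (Boyle & Handelman, 1991).

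To remove the constant factor, we compress a low-rank chain while almost preserving one eigenvalue.

**Proposition 2** (Compression of One Mode). *Let $\lambda=\rho e(\theta)\in\Lambda_r$ with $\theta$ irrational. Let $q,s$ be the denominators of the Farey neighbors of $\theta$ of any order. Suppose that $h=\min(q,s)\ge6$ and $\rho^{q+s}\ge0.9$. Then, for $0<\eta\le1/2$,*
$$
(1-\eta)\lambda\in\Theta_N,\qquad N=\lfloor r\eta^{-1/h}\rfloor+2(q+s).
$$

The proof is in Section C. When $1\ll h\le q+s\ll r$, an exponentially small $\eta$ costs only a small proportion of extra states. By (F3), these extra states usually leave the boundary unchanged. This yields the next theorem, proved in Section D.

**Theorem 2** (Typical Frequencies). *Let $r^{-1/3}\le\epsilon\le1/6$. For all $\theta\in[0,1]$ outside a set of measure at most $C\epsilon\log(1/\epsilon)$,*
$$
0\le g_r^*(\theta)-g_r(\theta)\le\exp(-\epsilon^3r).
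$$
*Here $C$ is a universal constant. In particular, $g_r/g_r^*\to1$ in measure as $r\to\infty$.*

**Remark 3.** The lower bound in Theorem 1 and Proposition 2 use the rank only through Lemma 1. The conclusion of that lemma is equivalent to $\sum_y\max_xP_{xy}\le r$, and this condition passes to powers of $\mathbf P$. Both results therefore cover nearly low-rank chains on $p$ states. If $P_{xy}\le P'_{xy}+\Delta/p$ for a stochastic $\mathbf P'$ of rank $r$ and an integer $\Delta\ge0$, they hold for $\mathbf P$ with $r+\Delta$ in place of $r$.

The exceptional set in Theorem 2 cannot be dropped, as we prove in Section E.

**Theorem 3** (Separation). *For every $r\ge3$, $\Lambda_r\ne\Theta_r$. Moreover, as $r\to\infty$, there exist $\lambda_r=\rho_re(\theta_r)\in\Lambda_r$ with*
$$
\min\{n:\lambda_r\in\Theta_n\}\ge\Big(\frac{363}{361}-o(1)\Big)r,
\qquad
\frac{g_r(\theta_r)}{g_r^*(\theta_r)}\le\frac{75}{77}+o(1).
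$$

## 5. State compression of the entire spectrum

Let $N(r)$ be the least $N$ such that every chain of rank at most $r$ has the same nonzero spectrum, with multiplicity, as some chain on at most $N$ states.

**Theorem 4** (Quadratic Lower Bound). *For every odd $L\ge1$, there is a positive transition matrix $\mathbf P$ on $p=(3L^2+1)/4$ states, of rank at most $9L$, such that no chain on fewer states has the same values of $\operatorname{tr}\mathbf P$ and $\operatorname{tr}\mathbf P^2$. Consequently, for $r\ge18$,*
$$
\frac{(r-18)^2}{108}\le N(r)\le r^2.
$$

The construction is explicit and appears in Section F.

## 6. Conclusion

A chain of rank $r$ obeys Karpelevič's damping bound up to a universal constant at every frequency, and up to a negligible error at most frequencies. In the worst case, reproducing one eigenvalue exactly takes between $1.005r$ and $3r$ states for large $r$. Reproducing the nonzero spectrum takes order $r^2$ states. We have not determined the best constants or the exact boundary of $\Lambda_r$. We also leave open whether the error in Theorem 2 is exactly zero at most frequencies.

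## A. Proof of Proposition 1

*Proof.* Write $\mathbf P=\mathbf U\mathbf V^\top$ with real factors having $r$ columns. By the conic Carathéodory theorem, a sum of vectors in $\mathbb R^d$ is a nonnegative combination of at most $d$ of them.

Suppose $\mathbf Pf=\lambda f$ with $f\neq0$ and $\lambda\ne0$. There is a diagonal matrix $\mathbf D\ge0$ with at most $3r$ nonzero entries such that $\mathbf V^\top\mathbf D\mathbf 1=\mathbf V^\top\mathbf 1$ and $\mathbf V^\top\mathbf Df=\mathbf V^\top f$. Then $\mathbf{PD}$ is stochastic and has eigenvalue $\lambda$. Its principal submatrix on the support of $\mathbf D$ is stochastic and has the same nonzero spectrum as $\mathbf{PD}$.

For the second claim, choose $\mathbf D$ with at most $r^2$ nonzero entries and $\mathbf V^\top\mathbf D\mathbf U=\mathbf V^\top\mathbf U$. Then $\mathbf{PD}$ has the nonzero spectrum of $\mathbf P$. It is stochastic because $\mathbf{PD1}=\mathbf{PDP1}=\mathbf P^2\mathbf 1=\mathbf 1$. Restrict to the support of $\mathbf D$ as before. □

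## B. Proof of Theorem 1

We first prove two estimates.

**Lemma 2.** *Let $\lambda=e^{-\gamma}e(\theta)\in\Lambda_r$.*

*(a) If $\|t\theta\|\ge\delta>0$ for $1\le t\le r$, then $\gamma\ge\delta^2/(48r)$.*

*(b) If $m>r$ is an integer and $0<\delta=\|\theta\|\le1/m$, then $\gamma\ge\delta^2(m-r)/(108m)$.*

*Proof.* In case (a), set $m=r+1$. Both claims are immediate if $\gamma m>1/4$, so assume $\gamma m\le1/4$.

Let $\mathbf Pf=\lambda f$, where $\mathbf P$ is stochastic of rank at most $r$. Normalize $f$ so that $f(x_0)=1=\max|f|$, and run the chain $(X_t)$ from $x_0$. Then $Z_t=\lambda^{-t}f(X_t)$ is a martingale with $Z_0=1$, and
$$
V:=\sum_{t=1}^m\mathbb E|Z_t-Z_{t-1}|^2=\mathbb E|Z_m|^2-1\le e^{2\gamma m}-1\le3\gamma m .
$$
For $0\le t<m$, the mean of $f$ under the row $P(X_t,\cdot)$ is $c_t=\lambda^{t+1}Z_t$. Its variance $v_t$ satisfies $\mathbb E\sum_tv_t\le V$.

Suppose that the points $c_t$, $t\in S$, have pairwise distances at least $\delta$. Apply Lemma 1 to the states $X_t$ and the sets $\{y:|f(y)-c_t|<\delta/2\}$. Chebyshev's inequality gives
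$$
r\ge|S|-4\delta^{-2}\sum_{t<m}v_t. \tag{2}
$$
Since $|\lambda|^m\ge3/4$ and $|e(x)-1|\ge4\|x\|$, we have $|\lambda^{t+1}-\lambda^{u+1}|\ge3\|(t-u)\theta\|$ for $0\le t,u<m$. Hence
$$
|c_t-c_u|\ge3|Z_t|\,\|(t-u)\theta\|-|Z_t-Z_u|. \tag{3}
$$

(a) Consider the events $\max_{t<m}|Z_t-1|<\delta/2$ and $\sum_tv_t<\delta^2/4$. Each fails with probability at most $4V/\delta^2$, by Doob's and Markov's inequalities. If both hold, then (3) and $\delta\le1/2$ allow us to use all $r+1$ times in (2), which is a contradiction. Thus $8V\ge\delta^2$, and $\gamma\ge\delta^2/(24(r+1))$.

(b) Place the times $0,\dots,m-1$ on a cycle with graph distance $d$. Since $m\delta\le1$, we have $\|(t-u)\theta\|\ge\delta\,d(t,u)$. Call $t$ *good* if $|Z_t-Z_u|\le\delta\,d(t,u)/2$ for every $u$. Taking $u=0$ shows that $|Z_t|\ge3/4$ at a good time. By (3), we may use the set of good times in (2).

Give each edge $\{t,u\}$ of the cycle the weight $|Z_t-Z_u|^2$. The total weight $W$ satisfies $\mathbb EW\le2V$, since the closing edge contributes at most $V$.

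By Cauchy–Schwarz, each bad time is an endpoint of an arc whose average edge weight exceeds $\delta^2/4$. Choose a minimal subfamily of these arcs covering the same edges. It uses each edge at most twice, so at most $8W/\delta^2$ edges are covered. There are therefore at most $16W/\delta^2$ bad times. Taking expectations in (2) yields
$$
r\ge m-36V/\delta^2\ge m-108\gamma m/\delta^2 . \qquad\square
$$

We now prove the theorem. We may assume $\Gamma_r(\theta)>0$.

**Lower bound.** Let $\lambda=e^{-\gamma}e(\theta)\in\Lambda_r$. Conjugation exchanges $(q,\alpha)$ and $(s,\beta)$, so assume $\alpha\le\beta$. Every positive power of $\lambda$ lies in $\Lambda_r$. There are three cases.

*Case 1: $\beta\le2\alpha$.* By (1), Lemma 2(a) applies with $\delta=\alpha$. It gives $\gamma\ge\alpha\beta/(96r)$.

*Case 2: $\beta>2\alpha$ and $\alpha\ge1/(4r)$.* Set $m=\lfloor1/\alpha\rfloor$. From $1/\alpha=s+q\beta/\alpha$ and $q+s\ge r+1$, we get
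$$
m-r\ge q(\beta/\alpha-1)\ge\frac{q\beta}{2\alpha}.
$$
Lemma 2(b), applied to $\lambda^q$, gives $q\gamma\ge q\alpha^2\beta/216$. Hence $\gamma\ge\alpha\beta/(864r)$.

*Case 3: $\alpha<1/(4r)$.* Choose an integer $j$ with $1/(4r)\le j\alpha\le1/(2r)$. Lemma 2(b), applied to $\lambda^{jq}$ with $m=2r$, gives $jq\gamma\ge(j\alpha)^2/216$. Since $q\beta\le1$, we again obtain $\gamma\ge\alpha\beta/(864r)$.

In every case, $1-e^{-\gamma}\ge\Gamma_r(\theta)/1000$.

**Upper bound.** We estimate a root of Ito's polynomial. By conjugation, assume now that $q\le s$. Put
$$
d=\lfloor r/q\rfloor,\qquad A=2\pi\alpha,\qquad B=2\pi\beta/d .
$$
Both $s$ and $qd$ exceed $r/2$, so both are at least $3$. The identity $s\alpha+q\beta=1$ then gives $A+B\le2\pi/3$. By continuity, there is $\gamma>0$ with
$$
e^{-q\gamma}\sin B+e^{-s\gamma/d}\sin A=\sin(A+B).
$$
Since $s/d\ge q/2$,
$$
e^{q\gamma/2}\le\frac{\sin A+\sin B}{\sin(A+B)}
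=1+\frac{2\sin(A/2)\sin(B/2)}{\cos((A+B)/2)}\le1+AB .
$$
Thus $\gamma\le2AB/q\le16\pi^2\Gamma_r(\theta)$.

It remains to show that $\lambda=e^{-\gamma}e(\theta)$ lies in $\Theta_r$. Set
$$
w=\frac{e^{-q\gamma}\sin B}{\sin(A+B)}\in(0,1),\qquad \zeta=e^{s\gamma/d+iB}.
$$
Direct substitution gives
$$
w\lambda^{-q}+(1-w)\zeta=1,\qquad \lambda^s\zeta^d=1. \tag{4}
$$

Take a directed cycle of length $s$. Choose on it $d$ disjoint paths, each with between $1$ and $q$ vertices, containing $\min(s,qd)$ vertices in total. This is possible because $s>r-q\ge d-1$. Complete each path to a directed $q$-cycle using new vertices. At the end of each path, follow its $q$-cycle with probability $w$ and the main cycle otherwise. All other moves are deterministic. This chain has $\max(s,qd)\le r$ states.

Define a nonzero $f$ that is multiplied by $\lambda$ along each deterministic move. At a branching state, it is multiplied by $\lambda^{1-q}$ along the $q$-cycle and by $\lambda\zeta$ along the main cycle. The second identity in (4) makes this definition consistent, and the first makes $f$ an eigenvector for $\lambda$. Hence $g_r^*(\theta)\le\gamma\le160\,\Gamma_r(\theta)$. □

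## C. Proof of Proposition 2

*Proof.* Let $\mathbf Pf=\lambda f$, where $\mathbf P$ is stochastic of rank at most $r$, and normalize so that $f(x_0)=1=\max|f|$. Let $K$ be the convex hull of the values of $f$. Since $\lambda K\subseteq K$, the polygons $K_t=\lambda^{-t}K$ increase with $t$.

The polygon $K$ lies in the unit disc and contains $\lambda^t$ for $0\le t<q+s$. These points have modulus at least $0.9$, and the arcs in (1) have length at most $1/6$. Hence $K$ contains the disc of radius $0.9\cos(\pi/6)$ about the origin. It follows that
$$
K_t\subseteq\tfrac32K\qquad(0\le t\le q+s). \tag{5}
$$

Let $W_1$ and $W_2$ be the closed sectors over the arcs $[0,\alpha]$ and $[-\beta,0]$. Put $H_1=s$ and $H_2=q$. By (1), the sectors $\lambda^tW_j$, $1\le t\le H_j$, have disjoint interiors. Also,
$$
\lambda^{H_j}W_j\subseteq W_1\cup W_2, \tag{6}
$$
because these two sectors lie over $[-\beta,\alpha-\beta]$ and $[\alpha-\beta,\alpha]$.

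**Step 1: caps.** Fix $j$ and write $W=W_j$ and $H=H_j$. Let $z_-,z_+$ be the endpoints of the arc $J=\partial K_H\cap W$. Call a real linear functional $\ell$ on $\mathbb C$ *admissible* if
$$
\max_{K\cap W}\ell=1,\qquad \ell(z_-)<1-\eta,\qquad\ell(z_+)<1-\eta .
$$
Its *cap* is $\{z\in K_H:\ell(z)\ge1-\eta\}$. The cap is convex, meets $W$, and avoids both segments $[0,z_\pm]$. It therefore lies in the interior of $W$. In particular, $\max_K\ell=1$.

Each cap meets $\partial K_H$ in a nonempty closed subarc of $J$. Caps with disjoint subarcs are disjoint. Indeed, a nonempty intersection of two half-planes is convex and unbounded, so it meets $\partial K_H$ whenever it meets $K_H$.

**Step 2: counting disjoint caps.** For an admissible $\ell$, define
$$
\delta_t=\max_{K_t}\ell-(1-\eta),\qquad
A_t=\{y:\ell(\lambda^{-t}f(y))>1-\eta\}.
$$
By (5), $\eta=\delta_0\le\delta_1\le\dots\le\delta_H\le1$. For $1\le t\le H$, choose a state $x_t$ maximizing $\ell(\lambda^{-(t-1)}f(x))$. The eigenvalue equation gives
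$$
\delta_{t-1}=\sum_yP(x_t,y)\big[\ell(\lambda^{-t}f(y))-(1-\eta)\big]\le\delta_t\,P(x_t,A_t).
$$
By the arithmetic–geometric mean inequality,
$$
\sum_{t=1}^HP(x_t,A_t)\ge H(\delta_0/\delta_H)^{1/H}\ge H\eta^{1/h}.
$$

Now take $n_j$ pairwise disjoint caps for each $j=1,2$. All the resulting sets $A_t$ are disjoint. For different pairs $(j,t)$, their images under $f$ lie in different open sectors. For the same pair, their images under $\lambda^{-t}f$ lie in different caps. Lemma 1 yields
$$
n_1H_1+n_2H_2\le r\eta^{-1/h}. \tag{7}
$$

**Step 3: an invariant polygon.** Take each $n_j$ maximal. A family of compact intervals with no $n+1$ pairwise disjoint members can be met by $n$ points. This follows from the greedy algorithm for finite families and from compactness in general. Choose such points for the subarcs of Step 1, and add $z_\pm$. We obtain sets $V_j\subseteq K_{H_j}\cap W_j$ with $|V_j|\le n_j+2$.

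Every linear functional with maximum one on $K\cap W_j$ is at least $1-\eta$ somewhere on $V_j$. By the separation theorem,
$$
(1-\eta)(K\cap W_j)\subseteq\operatorname{conv}(V_j\cup\{0\}). \tag{8}
$$

Set
$$
Z=\{\lambda^tv:\ j\in\{1,2\},\ v\in V_j,\ 0\le t<H_j\}.
$$
By (7), $|Z|\le N$. The set $Z$ has a nonzero point on the ray through each endpoint of the arcs in (1), so $0\in\operatorname{conv}Z$.

Let $z=\lambda^tv\in Z$ with $v\in V_j$. If $t<H_j-1$, then $\lambda z\in Z$. If $t=H_j-1$, then $\lambda z\in K\cap(W_1\cup W_2)$ by (6), and (8) applies. In both cases, $(1-\eta)\lambda z\in\operatorname{conv}Z$. Fact (F1) completes the proof. □

## D. Proof of Theorem 2

*Proof.* Put $N=\lfloor(1+6\epsilon)r\rfloor$. Call an irrational $\theta$ *regular* if

1. both of its Farey denominators of order $\lfloor\epsilon r\rfloor$ are at least $\epsilon^2r$;
2. $g_N^*(\theta)=g_r^*(\theta)$.

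**Regular frequencies.** Suppose that $\theta$ is regular and $\rho e(\theta)\in\Lambda_r$ with $\rho\ge1-g_r^*(\theta)$. Theorem 1 gives $\rho\ge1-40/r^2$. Apply Proposition 2 with the neighbors of order $\lfloor\epsilon r\rfloor$ and $\eta=e^{-\epsilon^3r}$. Its hypotheses hold because $r\ge216$ and
$$
h\ge\epsilon^2r\ge6,\qquad \eta\le e^{-1},\qquad \rho^{q+s}\ge1-80\epsilon/r\ge0.9 .
$$
The number of states is at most $re^\epsilon+4\epsilon r\le(1+6\epsilon)r$. Hence
$$(1-\eta)\rho\le1-g_N^*(\theta)=1-g_r^*(\theta).$$
This proves $g_r(\theta)\ge g_r^*(\theta)-\eta$.

**Exceptional frequencies.** A Farey interval of order $n$ with denominators $u\le w$ has length $1/(uw)\le2/(u(n+1))$. At most $2u$ intervals have an endpoint with denominator $u$. Each value of the smaller denominator therefore occupies measure at most $4/(n+1)$. So condition 1 fails on a set of measure at most $4\epsilon$.

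For condition 2, let $u\le w$ be the denominators of order $r$. We discard the frequencies with $u\le\epsilon r$, which have measure at most $4\epsilon$. By (F3), any remaining failure has one of two causes.

*The neighbors change between orders $r$ and $N$.* Then $r<u+w\le N$. For each $u$, there are at most $6\epsilon r$ choices of $w$, and at most two intervals for each choice. Their total length is at most
$$
24\epsilon\sum_{\epsilon r<u\le r}\frac1u=O(\epsilon\log(1/\epsilon)).
$$

*The integers $\lfloor r/u\rfloor$ and $\lfloor N/u\rfloor$ differ.* Then $r/j<u\le N/j$ for some positive integer $j\le2/\epsilon$. These frequencies have measure at most
$$
\frac4r\sum_{j\le2/\epsilon}\Big(\frac{6\epsilon r}{j}+1\Big)=O(\epsilon\log(1/\epsilon)).
$$

**Convergence of the ratio.** Take $\epsilon=r^{-1/4}$ with $r$ large. The relative position of $\theta$ in its Farey interval of order $r$ is $x=s\alpha$, and $\Gamma_r(\theta)\ge x(1-x)/r^3$. Thus $\Gamma_r\ge1/(2r^4)$ outside a set of measure $2/r$. Together with Theorem 1 and the error bound $e^{-r^{1/4}}$, this gives $g_r/g_r^*\to1$ in measure. □

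## E. Proof of Theorem 3

*Proof.* A *block* is a nonnegative matrix $\mathbf B$ of spectral radius below one, together with a vector $c\ge0$ in its column space. We require that $(\mathbf I-\mathbf B)^{-1}c$ is positive and has first entry one. Its transfer function $\phi(z)$ is the first entry of $(z\mathbf I-\mathbf B)^{-1}c$.

Given blocks $(\mathbf B_j,c_j)$ indexed cyclically, define a nonnegative matrix $\mathbf M$ by
$$
(\mathbf Mf)_j=\mathbf B_jf_j+c_j\,f_{j+1}(1).
$$
The range of its $j$th block row lies in the column space of $\mathbf B_j$. Hence $\operatorname{rank}\mathbf M\le\sum_j\operatorname{rank}\mathbf B_j$.

Suppose $\lambda$ lies outside the spectra of the blocks and $\prod_j\phi_j(\lambda)=1$. Then the equations $f_j=(\lambda\mathbf I-\mathbf B_j)^{-1}c_jf_{j+1}(1)$ have a nonzero solution, so $\lambda$ is an eigenvalue of $\mathbf M$. For $\lambda=1$, the solution can be taken positive. Therefore $\mathbf M$ is diagonally similar to a stochastic matrix.

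We use two kinds of block. The scalar block $\mathbf B=(t)$, $0<t<1$, has rank one and $\phi(z)=(1-t)/(z-t)$. For $0<a<1/2$, the block
$$
\mathbf B=a\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix},\qquad
c\propto\begin{pmatrix}0\\0\\1\\1\end{pmatrix}
$$
has rank three. Its transfer function is proportional to $a^2z/((z-a)^4-a^4)$. The factor $z$ cancels, leaving
$$
\phi(z)=\prod_{j=1}^3\frac{1-a_j}{z-a_j},\qquad (a_1,a_2,a_3)=(2a,\ a+ia,\ a-ia).
$$

**Strict inclusion.** Fix $r\ge3$. Use one rank-three block and $r-3$ scalar blocks with $t=4a/3$. Substitute $\lambda=t+(1-t)z$ and $\varepsilon=a/(1-t)$. The equation $\prod_j\phi_j(\lambda)=1$ becomes
$$
z^r+\tfrac23\varepsilon^2z^{r-2}=1+\tfrac23\varepsilon^2+O(\varepsilon^3).
$$
As $a\to0$, it has a root
$$
z=e(1/r)+\frac{4i}{3r}\sin(2\pi/r)\,\varepsilon^2+O(\varepsilon^3).
$$
The points $1$ and $e(1/r)$ both give equality in (F2) with $n=r$. So $z$, and hence $\lambda$, violates that inequality for small $a$. Thus $\lambda\in\Lambda_r\setminus\Theta_r$.

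**Linear separation.** Use $k=\lfloor r/3\rfloor$ rank-three blocks with $a=1/6$. The numbers $x_j=1/(1-a_j)$ are $3/2$ and $(15\pm3i)/13$. They satisfy
$$
m_1:=\sum_jx_j=\frac{99}{26},\qquad m_2:=\sum_jx_j^2=\Big(\frac{57}{26}\Big)^2 .
$$
We have $\phi(\lambda)^k=1$ whenever $\sum_j\log(1+x_j(\lambda-1))=i\tau$, where $\tau=2\pi/k$. For large $k$, the inverse function theorem gives a solution
$$
\lambda_r=1+\frac{i\tau}{m_1}-\frac{m_2\tau^2}{2m_1^3}+O(\tau^3).
$$
Consequently,
$$
\vartheta:=\arg\lambda_r\sim\frac{26}{33}\cdot\frac{2\pi}{r},\qquad
\frac{1-\operatorname{Re}\lambda_r}{\operatorname{Im}\lambda_r}\sim\frac{361}{363}\cdot\frac\pi r .
$$
The lower bound on the number of states follows from (F2).

The same expansion gives
$$
1-|\lambda_r|\sim\frac{\pi\vartheta}{r}\Big(\frac{361}{363}-\frac{26}{33}\Big).
$$
On the other hand, (F2) implies
$$
g_r^*(\theta_r)\ge1-\frac{\cos(\pi/r)}{\cos(\vartheta-\pi/r)}\sim\frac{\pi\vartheta}{r}\Big(1-\frac{26}{33}\Big).
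$$
The ratio of the two asymptotic expressions is $75/77$. □

## F. Proof of Theorem 4

*Proof.* Write $L=2m+1$. The states are the points $x\in\mathbb Z^3$ with $x_1+x_2+x_3=0$ and $\max_j|x_j|\le m$. There are $p=3m^2+3m+1$ of them. With $|\cdot|$ the Euclidean norm, define
$$
M_{xy}=\big(|x-y|^2-1\big)\big(\#\{j:y_j<x_j\}-1\big).
$$

On the diagonal, both factors equal $-1$, so $M_{xx}=1$. For $x\ne y$, we have $|x-y|^2\ge2$, and $y-x$ has one or two negative coordinates. Thus $M_{xy}\ge0$. The vectors $y-x$ and $x-y$ cannot both have two negative coordinates, so $M_{xy}M_{yx}=0$. Hence
$$
\operatorname{tr}\mathbf M=\operatorname{tr}\mathbf M^2=p .
$$

To bound the rank, write
$$
M_{xy}=\sum_{j=1}^3\big(\mathbb 1\{y_j<x_j\}-\tfrac13\big)\big(|x-y|^2-1\big).
$$
For fixed $y$, the last factor is a quadratic polynomial in $(x_j,x_{j+1})$, with indices taken modulo three. Every column therefore lies in the span of the $9L$ functions
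$$
x\mapsto\mathbb 1\{x_j=t\}\,x_{j+1}^k,\qquad j\in\{1,2,3\},\quad |t|\le m,\quad k\in\{0,1,2\}.
$$
This span contains the constants. So for every $\varepsilon>0$, the positive matrix $\mathbf M+\varepsilon\mathbf 1\mathbf 1^\top$ has rank at most $9L$.

Divide this matrix by its Perron root, and conjugate it by the diagonal matrix of its Perron vector. The result is a positive stochastic matrix $\mathbf P$. These operations preserve the rank and the ratio $(\operatorname{tr}\mathbf P)^2/\operatorname{tr}\mathbf P^2$. For small $\varepsilon$, this ratio exceeds $p-1$.

Every nonnegative $n\times n$ matrix $\mathbf Q$ satisfies
$$
(\operatorname{tr}\mathbf Q)^2\le n\sum_iQ_{ii}^2\le n\operatorname{tr}\mathbf Q^2 .
$$
If $\mathbf Q$ has the same two traces as $\mathbf P$, then $n\ge p$.

Finally, take the largest odd $L\le r/9$. Then $L>r/9-2$, so $p\ge(r-18)^2/108$. The upper bound on $N(r)$ is Proposition 1. □
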